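# POOLED EVIDENCE RESOLUTION: CERTIFICATION FOLLOWS THE FOURTH NORM AND GAINS TWO BITS PER DOUBLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treatment region is usually certified from its own observations. Control of invalid deployment does not require this. In the balanced passive Gaussian model, we determine how much evidence is needed to deploy one beneficial region when no architecture is imposed. For every effect vector $\mu$, an explicit functional gives the sample complexity up to universal constants, including its dependence on both error levels. At fixed levels it is of order $\|\mu^+\|_4^{-2}$, whereas testing the best region alone costs $\|\mu^+\|_\infty^{-2}$. For every effect landscape $g\in L^4$ with $g^+\neq0$, the finest certifiable depth is $2\log_2(nd^2\|g^+\|_4^2)$ minus an explicit constant, up to rounding and $o(1)$. One finite-sample valid procedure attains it without knowing $g$. When region labels are uninformative, the gain per doubling is quantized at $2,\frac43,\frac65,\dots$ or $1$ bits, and a classical moment problem decides which.

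## 1 INTRODUCTION

A trial divided into many small regions says little about each of them and a great deal about all of them together. *Evidence Resolution* (Anonymous, 2027; below, ER) asks how fine a region such a trial can defend. It compares two architectures: select a region and test it on fresh data, or test every region with a Bonferroni correction. Both make the deployed region pass a test on its own data. We ask: **how fine a region can be defended if the other regions may supply the evidence?**

ER proves the worst-case frontier $r=\log_2(nd^2)-\log_2\log(nd^2)+O(1)$ and an instance-dependent theorem for exact localization. It has no instance-dependent theorem for certification. Its prediction of certifiable resolution from a frozen reference geometry uses only that geometry's best bin.

The rest of the geometry is useful because an invalid region with a positive forecast contributes a squared forecast error. A sum of squared errors can be checked long before any single effect can. If the sum is small, a region drawn from the forecast is unlikely to be invalid. We show that a suitably weighted version of this argument, combined with a screening step, is optimal at every instance.

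Our contributions are: **(i)** matching finite-sample bounds on certification complexity for every effect vector; **(ii)** the resolution frontier of every fixed landscape, with its exact constant and an adaptive procedure; and **(iii)** the limiting optimal power, and a quantized frontier, when only the distribution of effects is fixed.

## 2 RELATION TO SELECTIVE INFERENCE, POOLED TESTING, AND MOMENT PROBLEMS

The comparison of splitting with multiplicity correction goes back to Cox (1975), and optimal allocation of error across tests to Spjøtvoll (1972). Inference on winners lowers the correction when few candidates compete (Andrews et al., 2024; Zrnic & Fithian, 2024), with uncorrected inference as the favorable case. Our certificates can cost polynomially less than one uncorrected test. Cai & Sun (2017) study discovery boundaries for sparse signals, and Li & Cheung (2026) study finding one good arm by adaptive sampling.

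Two works are closest. Lee & Barber (2021) check a hypothesized regression function with a pooled quadratic statistic. They obtain intervals of optimal width $M^{1/4}/n^{1/2}$ for the conditional mean at a randomly drawn one of $M$ covariate values. The pooled check and the scale $M\asymp n^2$ are therefore not new; related ideas appear in Li (1989). Brennan et al. (2020) bound the fraction of positive effects without identifying them. They find a fourth-power rate in a two-point model, using a mean-preserving alternative like ours.

Neither work lets the analyst choose the region, and that choice changes the problem. It produces the $\ell_4$ norm and the exponential factor in Theorem 1, and a converse must now defeat every data-dependent selection rule. To our knowledge, the all-instance characterization, the exact frontier, and the quantized exponents are new.

Theorem 3 uses Hermite moment estimates and moment matching as in Wu & Yang (2020), and maximization over a confidence set as in Berger & Boos (1994).

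## 3 POOLED CERTIFICATION AND ITS INFORMATION LIMITS

There are $M$ disjoint regions with $m$ unit-variance Gaussian observations each, so $n=mM$. Region $j$ exceeds the clinical margin by $\mu_j$. The sufficient statistic is

$$X\sim N(\theta,I_M),\qquad \theta=\sqrt m\,\mu .$$

We treat $m$ as a continuous information parameter. A **certifier** is a possibly randomized map from $X$ to $J\in\{0,1,\dots,M\}$, where $0$ retains the baseline. It is **$\alpha$-valid** if

$$P_\vartheta(J\ge1,\ \vartheta_J\le0)\le\alpha\qquad\text{for every }\vartheta\in\mathbb R^M .$$

Its **power** at $\theta$ is $P_\theta(J\ge1,\ \theta_J>0)$. Throughout, $0<\alpha,\beta\le1/4$ and

$$L=\log(1/\alpha),\qquad B=\log(1/\beta),\qquad \bar\Phi=1-\Phi,\qquad z_p=\Phi^{-1}(p).$$

By adding independent noise, $X$ can be split into independent vectors $N(c_1\theta,I)$ and $N(c_2\theta,I)$ whenever $c_1^2+c_2^2\le1$. In particular, attainable power is nondecreasing in $m$.

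### 3.1 INSTANCE-DEPENDENT CERTIFICATION

For $\mu^+\ne0$, let $m^\star_{\rm cert}(\mu)$ be the infimum of those $m$ at which some $\alpha$-valid certifier has power at least $1-\beta$ at $\sqrt m\mu$. The certifier may use $\mu$ as a frozen reference geometry, but must remain valid if the reference is wrong. Equivalently, $m^\star_{\rm cert}$ is the sample size at which some procedure with strong familywise error control makes a true discovery with probability $1-\beta$. Define

$$\psi(x)=\min\{x^2,\ \alpha^2x^4e^{x\sqrt L}\},\qquad H_{\rm cert}(\mu)=\inf\Big\{m:\sum_j\psi(\sqrt m\,\mu_j^+)\ge B\Big\}.$$

**Theorem 1 (instance-dependent certification).** For every $M$, every $\mu$ with $\mu^+\neq0$, every $\alpha\le1/4$, and every $\beta\in[e^{-1/\alpha},1/4]$,

$$500^{-2}H_{\rm cert}\ \le\ m^\star_{\rm cert}\ \le\ 592\,H_{\rm cert}.$$

Moreover, $\|\mu^+\|_4^{-2}\le H_{\rm cert}\le\alpha^{-1}\sqrt B\,\|\mu^+\|_4^{-2}$.

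The proof is in Appendix A. The constants are not optimized. At $\alpha=0.05$, the restriction on $\beta$ excludes only values below about $2\times10^{-9}$.

At fixed error levels, three tasks thus correspond to three norms. Detecting that some region benefits costs $\|\mu^+\|_2^{-2}$. Naming such a region costs $\|\mu^+\|_4^{-2}$. Certifying the best region, fixed in advance, costs $\|\mu^+\|_\infty^{-2}$.

### 3.2 THE TWO-BIT FRONTIER

Fix a landscape $g\in L^4[0,1]$ with $g^+\ne0$. At depth $r$ there are $M=2^r$ dyadic regions, and $\mu_j$ is $d$ times the average of $g$ over region $j$. Write $N=nd^2$ and

$$A(z)=\sup_{u\ge0}\ u\Big(\frac{\Phi(z-u)}{\alpha}-1\Big).$$

This function is continuous, vanishes for $z\le z_\alpha$, and then increases strictly to infinity. For $a>0$, let $z(a)$ solve $A(z)=a$.

**Theorem 2 (exact frontier).** Let $N,r\to\infty$ with $N\|g^+\|_4^2/\sqrt{2M}\to a\in(0,\infty)$.

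(a) Every sequence of $\alpha$-valid certifiers has power at most $\Phi(z(a))+o(1)$, even if it knows $g$.

(b) One sequence of $\alpha$-valid certifiers, depending only on $\alpha$ and $r$, has power tending to $\Phi(z(a))$ for every such $g$ and $a$.

Consequently, the largest depth $R^\star$ at which power $1-\beta$ is attainable satisfies $\lfloor r_N-o(1)\rfloor\le R^\star\le r_N+o(1)$, where

$$\boxed{r_N=2\log_2\big(nd^2\|g^+\|_4^2\big)-\log_2\big(2A(z_{1-\beta})^2\big).}$$

Call a certifier **local** if it deploys $j$ only when $X_j>z_{1-\alpha_j}$, for levels with $\sum_j\alpha_j\le\alpha$ chosen independently of $X$. This covers both architectures in ER and every weighted Bonferroni rule learned upstream.

**Proposition 1 (price of locality).** A local certifier has power at most

$$\alpha\exp\big\{\|\theta^+\|_\infty\big(1+\sqrt{2\log(M/\alpha)}\big)\big\}.$$

For bounded $g$, its resolution is therefore at most $\log_2N+\log_2\log N+O(1)$.

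Both proofs are in Appendix B. On every bounded landscape, local certification gives up asymptotically at least half of the available bits.

### 3.3 UNINFORMATIVE LABELS AND QUANTIZED RESOLUTION

Theorem 2 learns its reference from neighboring regions. Now suppose that labels carry no information.

Fix a law $G$ on $[-D,D]$ with $G(0,\infty)>0$. Let $\mathcal P_M(G)$ contain all $\gamma\in[-D,D]^M$ whose empirical distribution function is uniformly within $M^{-1/4}$ of that of $G$. Put $\theta=\sqrt\lambda\,\gamma$, where $\lambda=md^2=N/M$. Let $\Pi_M(\lambda)$ be the supremum, over $\alpha$-valid certifiers, of the worst power on this class.

Set $U_0=1$. For $k\ge1$, let $U_k$ be the supremum of $G'(-\infty,0]$ over laws $G'$ that share the moments of $G$ through order $2k-1$ and have no larger moment of order $2k$. This is a Chebyshev–Markov moment bound. With $\alpha/0=\infty$, define

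$$\nu(t)=\frac{\int_{(-\infty,0]}e^{tx}\,dG}{\int e^{tx}\,dG},$$

$$\Pi^{(k)}=(1-\nu(0))\min\{1,\alpha/U_k\},\qquad \Pi(t)=(1-\nu(t))\min\{1,\alpha/\nu(t)\}.$$

**Theorem 3 (power staircase).** Let $M\to\infty$.

(a) If $M\lambda^{2k}\to\infty$ and $M\lambda^{2k+2}\to0$ for an integer $k\ge0$, then $\Pi_M(\lambda)\to\Pi^{(k)}$.

(b) If $2\lambda\log M\to t^2$ with $0<t<\infty$, then $\Pi_M(\lambda)\to\Pi(t)$.

Also, $\Pi^{(k)}\uparrow\Pi(0)$ as $k\to\infty$.

**Corollary 1 (quantized resolution).** Let $R^\star_G$ be the largest $r$ with $\Pi_{2^r}(N2^{-r})\ge1-\beta$. Then

$$R_G^\star=\begin{cases}\dfrac{2k}{2k-1}\log_2N+O(1)&\text{if }\Pi^{(k-1)}<1-\beta<\Pi^{(k)},\\[2mm] \log_2N+\log_2\log N+O(1)&\text{if }\Pi(0)<1-\beta.\end{cases}$$

Every $k\ge1$ occurs for some $G$ supported on $(0,1)$.

The proofs are in Appendix C. The iterated logarithm has the opposite sign to the one in ER's one-signal frontier. When a fixed fraction of regions benefits, having more candidates makes the empirical winner safer.

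## 4 POOLED CERTIFIERS: CHECK THE FORECAST, THEN DRAW A REGION

Each certifier retains the baseline unless its stated conditions hold.

**Frozen-reference certifier (Theorem 1).** Put $f=\sqrt{37H_{\rm cert}}\,\mu^+$. At $m=592H_{\rm cert}$, write $X\sim N(4\vartheta,I)$. If the reference is right, then $\vartheta^+=f$.

*Strong case: $\sum_{f_j\ge\sqrt L}f_j^2\ge B$.* Among these coordinates choose a set $I$ with $|I|\le\lceil B/L\rceil$ and $\sum_If_j^2\ge B$. Deploy any $j\in I$ with $X_j>2f_j$.

*Weak case: otherwise.* Use only $I=\{j:0<f_j<\sqrt L\}$. Split $X$ into independent $Y,Y'\sim N(2\vartheta,I)$. Set

$$S=\sum_If_j^4e^{f_j\sqrt L},\qquad w_j=f_j^4e^{f_j\sqrt L}/S,\qquad q=\bar\Phi(\sqrt L/2),$$

$$\sigma_j=\mathbf 1\{Y_j>2f_j+\sqrt L/2\},\qquad W=\sum_Iw_j\sigma_j,\qquad T=\sum_If_j^2\big((Y_j'-2f_j)^2-1\big).$$

If $W\ge q/2$ and $T\le\alpha S$, deploy $j$ with probability $w_j\sigma_j/W$.

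**Learned-reference certifier (Theorem 2).** Let $\varepsilon=1/(r+1)$. Split $X$ into $Y\sim N(\sqrt\varepsilon\,\theta,I)$ and $Y'\sim N(\vartheta,I)$, where $\vartheta=\sqrt{1-\varepsilon}\,\theta$. Group the regions into $M_0=2^{\lfloor r/8\rfloor}$ dyadic blocks. Let $f_j$ be $\sqrt{(1-\varepsilon)/\varepsilon}$ times the positive part of the average of $Y$ over the block containing $j$. If $f\ne0$, set

$$S=\sum_jf_j^4,\qquad T_1=\frac1S\sum_jf_j^3Y_j',\qquad T_2=\frac1{\sqrt{2S}}\sum_jf_j^2\big((Y'_j-f_j)^2-1\big).$$

If $T_1\ge1-\varepsilon$ and $T_2\le\hat z$, deploy $j$ with probability $w_j=f_j^4/S$. Here $\hat z\le\infty$ is the exact critical value, meaning the largest threshold for which the rule is $\alpha$-valid given $f$.

**Label-free certifier (Theorem 3).** Fix $\delta\in(0,\alpha)$. Let $\mathrm{He}_l$ be the Hermite polynomial with $E\,\mathrm{He}_l(x+Z)=x^l$ for standard normal $Z$. Put $v_l(\vartheta)=\mathrm{Var}_\vartheta\sum_j\mathrm{He}_l(X_j)$ and

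$$\mathcal C=\Big\{\vartheta:\Big(\sum_j\mathrm{He}_l(X_j)-\sum_j\vartheta_j^l\Big)^2\le2^lv_l(\vartheta)/\delta\ \text{ for all }l\ge1\Big\}.$$

Let $e(\vartheta)$ be the probability under $\vartheta$ that the largest observation has a nonpositive mean. Let $\hat e=\sup_{\mathcal C}e$, with $\sup\emptyset=0$. Deploy the empirical winner with probability $\min\{1,(\alpha-\delta)/\hat e\}$.

## 5 WORKED GEOMETRIES

**One positive region.** If its effect is $d$, then $H_{\rm cert}\asymp(L+B)/d^2$. Pooling gains nothing.

**A plateau.** If $k\ge BL^2/\alpha^2$ regions have effect $d$ and the rest are invalid, then

$$H_{\rm cert}\asymp\frac{\sqrt B}{\alpha\sqrt k\,d^2}.$$

The cost falls with $k$, while its dependence on $1/\alpha$ changes from logarithmic to linear. Broad ties make exact localization hard and certification easy.

**A flat landscape.** At $\alpha=0.05$ and 80% power, $A(z_{0.8})\approx7.74$. For $g\equiv1$, Theorem 2 gives $md^2\approx10.95/\sqrt M$ for large $M$. A single uncorrected test needs $md^2\approx6.18$.

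## 6 DISCUSSION AND LIMITATIONS

Theorem 2 is pointwise in $g$, so it does not contradict ER's worst case, whose signal moves and narrows with depth. Theorem 1 guarantees power when the reference is right. Theorem 2 removes that requirement only asymptotically. Corollary 1 does not cover targets that lie exactly on a step or equal $\Pi(0)$.

Validity is ER's bound on the probability of invalid deployment, for disjoint regions without ancestry constraints. It averages over which region is deployed and is not a guarantee conditional on that region's identity. Resolution also remains distinct from value, since one very small region contributes little welfare.

The procedures need independent Gaussian noise of known variance. With an integer $m\ge1$, the scale $M\asymp N^2$ corresponds to weak effects, $d^{-2}\ll n\lesssim d^{-4}$. The forecast checks can also reject when effects are much better than forecast. Finally, $\hat z$ and $\hat e$ are defined by worst-case optimizations, for which we claim no efficient algorithm.

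## REPRODUCIBILITY STATEMENT

No data or simulations are used. The numbers in Section 5 are evaluations of the displayed formulas.

# SUPPLEMENTARY MATERIAL

## A MATCHING INSTANCE-DEPENDENT CERTIFICATION PROOF

### A.1 TWO TOOLS

**Lemma A.1 (posterior obstruction).** Draw $\vartheta$ from a prior and let $Q$ be the joint law of $(\vartheta,X,J)$. Suppose that on an event $E$ determined by $X$, we have $Q(\vartheta_j\le0\mid X)\ge\rho$ for all $j$ in a fixed set $I$. Then every $\alpha$-valid certifier satisfies

$$Q(J\in I)\le\alpha/\rho+Q(E^c).$$

**Proof.** Given $X$, the output $J$ is independent of $\vartheta$. Hence $\alpha\ge Q(J\in I,\vartheta_J\le0)\ge\rho\,Q(J\in I,E)$. □

For $\theta_j>0$ and $s>0$, the **$s$-spread** of $\theta_j$ sets $\vartheta_j=0$ with probability $s/(1+s)$ and $\vartheta_j=b_j:=(1+s)\theta_j$ otherwise. The displacement $h_j=\vartheta_j-\theta_j$ has mean zero and variance $s\theta_j^2$. The posterior odds of $\vartheta_j=0$ are

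$$s\exp(-b_jX_j+b_j^2/2).\tag{1}$$

With $Z_j=X_j-\theta_j$, the Hermite generating function shows that the likelihood ratio against $N(\theta_j,1)$ is $1+\ell_j$, where

$$\ell_j=\sum_{l\ge2}\frac{Eh_j^l}{l!}\mathrm{He}_l(Z_j),\qquad E_\theta\ell_j^2=\sum_{l\ge2}\frac{(Eh_j^l)^2}{l!}.\tag{2}$$

### A.2 LOWER BOUND

Let $K=500$, $m<H_{\rm cert}/K^2$, and $\theta=\sqrt m\mu$. Then $\sum_j\psi(K\theta_j^+)\le B$. Call a positive coordinate *large* if $K\theta_j\ge2\sqrt L$ and *small* otherwise.

For $x\ge2\sqrt L$ we have $\psi(x)=x^2$. For $x<2\sqrt L$ we have $\alpha^2x^2e^{x\sqrt L/2}\le4L\alpha<2$, so $\psi(x)\ge\frac12\alpha^2x^4e^{x\sqrt L/2}$. Therefore

$$\sum_{\rm large}\theta_j^2\le\frac B{K^2},\qquad\sum_{\rm small}\theta_j^4e^{250\theta_j\sqrt L}\le\frac{2B}{\alpha^2K^4}.\tag{3}$$

Construct a product prior. Leave nonpositive coordinates unchanged and set large ones to zero. Give each small one the $s_j$-spread with

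$$s_j=33\alpha\,e^{100\theta_j\sqrt L}\le33.$$

**The prior is hard to detect.** For small $j$ we have $|h_j|\le33\theta_j$ and $\theta_j\le\sqrt L/250$. By (2),

$$E_\theta\ell_j^2\le\tfrac12s_j^2\theta_j^4e^{1089\theta_j^2}\le545\,\alpha^2\theta_j^4e^{205\theta_j\sqrt L}.$$

KL divergence is at most $\chi^2$ divergence and adds over coordinates. By (3), the marginal law $Q_X$ satisfies

$$\mathrm{KL}(Q_X\|P_\theta)\le\frac B{2K^2}+\frac{1090B}{K^4}<\frac B{10}.\tag{4}$$

**No region is safe under the prior.** Let $E$ be the event that $X_j\le b_j+1/b_j+\sqrt{6L}$ for all small $j$. Use $\vartheta_j\le b_j\le34\theta_j$, the bound $e^{-y}\le2/y^2$, and $\alpha B\le1$ to get

$$Q(E^c)\le\sum_{\rm small}e^{-3L-1/(2b_j^2)}\le8\alpha^3\sum_{\rm small}b_j^4\le16(34/K)^4\alpha B<\tfrac16 .$$

On $E$,

$$b_jX_j-b_j^2/2\le1+b_j\sqrt{6L}+b_j^2/2\le1+100\theta_j\sqrt L.$$

The odds (1) are then at least $33\alpha/e>12\alpha$. The posterior probability of invalidity is thus at least $12\alpha/(1+12\alpha)\ge3\alpha$. For large coordinates it equals one.

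Let $F=\{J\ge1,\theta_J>0\}$. Lemma A.1 gives $Q(F)\le1/2$. If $P_\theta(F)\ge1-\beta$, data processing gives

$$\mathrm{KL}(Q_X\|P_\theta)\ge\tfrac12\log\frac1{4\beta(1-\beta)}\ge\frac B{10},$$

because $4\beta^{4/5}(1-\beta)\le1$ on $(0,1/4]$. This contradicts (4).

### A.3 UPPER BOUND

Use the frozen-reference certifier. Since $\psi$ is continuous and $\psi(x)/x^2$ is nondecreasing, $\sum_j\psi(f_j)\ge37B$.

**Strong case.** Here $|I|\le B/L+1\le1/\alpha$, so the error is at most $|I|e^{-2L}\le\alpha$. If the reference is right, the probability of deploying nothing is at most $\prod_Ie^{-2f_j^2}\le\beta$.

**Weak case: validity.** Coordinates outside $I$ contribute less than $B$ to $\sum_j\psi(f_j)$. Hence

$$S\ge36B/\alpha^2.\tag{5}$$

Fix any $\vartheta$, and let $I_0=\{j\in I:\vartheta_j\le0\}$. The inequality $\bar\Phi(t+h)\le\bar\Phi(t)e^{-th}$ for $h\ge0$ gives $E\sigma_j\le qe^{-f_j\sqrt L}$ on $I_0$. Also,

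$$\Delta:=ET=4\sum_If_j^2(\vartheta_j-f_j)^2\ge4\sum_{I_0}f_j^4,\qquad\mathrm{Var}\,T\le2S+4L\Delta.$$

Since $Y$ and $Y'$ are independent, the error is at most

$$P(T\le\alpha S)\,\frac2q\sum_{I_0}w_jE\sigma_j\le P(T\le\alpha S)\,\frac{\Delta}{2S}.$$

If $\Delta\le2\alpha S$, this is at most $\alpha$. Otherwise Chebyshev's inequality, $L\le1/\alpha$, and (5) bound it by

$$\frac{4(2S+4L\Delta)}{\Delta^2}\cdot\frac\Delta{2S}=\frac4\Delta+\frac{8L}S\le\frac{10}{\alpha S}\le\alpha .$$

**Weak case: power.** Let $\vartheta=f$ on $I$. Lemma 1 of Laurent & Massart (2000) states that, for $c_j\ge0$ and independent standard normal $Z_j$,

$$P\Big(\sum c_j(Z_j^2-1)\ge2\|c\|_2\sqrt x+2\|c\|_\infty x\Big)\le e^{-x}.$$

Take $c_j=f_j^2$ and $x=3B/2$. By (5), the threshold is at most $\sqrt{6BS}+3LB\le\alpha S$. So $P(T>\alpha S)\le\beta^{3/2}$.

The variable $W$ has mean $q$ and independent nonnegative summands, each at most

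$$w_{\max}\le L^2e^L/S\le\alpha L^2/(36B).$$

Jensen's inequality gives $\bar\Phi(t)\ge\frac12e^{-t\sqrt{2/\pi}-t^2/2}\ge\frac13e^{-t^2}$, so $q\ge\alpha^{1/4}/3$. The multiplicative Chernoff bound and $L^2\le e^{3L/4}$ now give

$$P(W<q/2)\le e^{-q/(8w_{\max})}\le\beta^{3/2}.$$

Every region in $I$ is valid, and $2\beta^{3/2}\le\beta$. The power is therefore at least $1-\beta$.

### A.4 THE FOURTH-NORM BOUNDS

Put $x=\sqrt m\mu^+$. If $\|x\|_4\le1$, then $\sum_j\psi(x_j)\le\alpha^2e^{\sqrt L}<B$.

Suppose instead that $\|x\|_4^4=B/\alpha^2$. If some $x_j\ge1/\alpha$, then $\psi(x_j)\ge\alpha^{-2}\ge B$. Otherwise $\psi(x_j)\ge\alpha^2x_j^4$ for all $j$, and these terms sum to $B$. This proves Theorem 1. □

## B EXACT FRONTIER AND PRICE-OF-LOCALITY PROOF

Let $g_r$ be the dyadic average of $g$ at depth $r$, so $g_r\to g$ in $L^4$. By Jensen's inequality, $\theta_j^4$ is at most $N^2/M$ times the integral of $g^4$ over region $j$. Since $N^2/M$ is bounded,

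$$\|\theta^+\|_4^4=\frac{N^2}M\|g_r^+\|_4^4\to2a^2,\qquad\|\theta\|_\infty\to0,\qquad\|\theta^+\|_6\to0.\tag{6}$$

### B.1 CONVERSE

Let $I=\{j:\theta_j>0\}$. Pass to a subsequence along which $P_\theta(J\in I)\to\Phi(z)$ for some $z\in[-\infty,\infty]$. Fix $u>0$, and give the coordinates in $I$ independent $s$-spreads with $s=u/a$.

By (2), $\ell_j=\frac12s\theta_j^2(Z_j^2-1)+\rho_j$, where the $\rho_j$ are independent and centered under $P_\theta$, with $E\rho_j^2=O(\theta_j^6)$. By (6), both $\sum\rho_j$ and $\sum\rho_j^2$ tend to zero in probability. Lyapunov's theorem and Chebyshev's inequality, applied to the leading terms, give

$$\sum\ell_j\Rightarrow N(0,u^2),\qquad\sum\ell_j^2\overset P\to u^2,\qquad\max|\ell_j|\overset P\to0.$$

Thus $\log(dQ_X/dP_\theta)\Rightarrow N(-u^2/2,u^2)$ under $P_\theta$. By the Neyman–Pearson lemma, an event of given $P_\theta$-probability has least $Q$-probability when it is a lower level set of this ratio. Hence

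$$\liminf Q(J\in I)\ge E\big[e^{uZ-u^2/2};Z\le z\big]=\Phi(z-u).$$

On the other hand, $\sum_IE_Q|b_jX_j|^6\to0$ by (6). So all the odds (1) tend to $s$, uniformly in $j$ and in $Q$-probability. Lemma A.1 gives

$$\Phi(z-u)\le\alpha(1+s)/s=\alpha(1+a/u).$$

This holds for every $u>0$, so $z\le z(a)$.

### B.2 ACHIEVABILITY

Use the learned-reference certifier. For fixed $f$ and $\vartheta$, its error is continuous and nondecreasing in the threshold. The error is zero for thresholds below the deterministic minimum of $T_2$. So $\hat z$ exists, and the certifier is valid conditionally on $Y$, hence unconditionally.

**The critical value.** Consider nonnegative block-constant forecasts with $S\to2a^2$, and fix $z<z(a)$. We show that $\hat z\ge z$ eventually. Each block has $M/M_0$ regions, so

$$\rho:=\max_jf_j^2\le\sqrt{SM_0/M}=o(\varepsilon^2).$$

For arbitrary $\vartheta$, put $\xi_j=\vartheta_j/f_j$ on the support of $f$, and

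$$\bar\xi=\sum w_j\xi_j,\qquad s=\sum w_j(\xi_j-1)^2,\qquad u=s\sqrt{S/2}.$$

As in Cantelli's inequality, the total weight $\omega$ of invalid regions satisfies

$$\omega\le\sum w_j\Big(1-\frac{\xi_j}{1+s}\Big)^2=\frac{s^2+s+2s(1-\bar\xi)}{(1+s)^2}\le\frac s{1+s}+\frac{(1-\bar\xi)^+}2.\tag{7}$$

The statistic $T_1$ is normal with mean $\bar\xi$ and variance at most $\rho/S$. If $\bar\xi<1-2\varepsilon$, the first check therefore passes with probability $o(1)$, uniformly in $\vartheta$. Otherwise (7) gives $\omega\le s/(1+s)+\varepsilon$.

With $Z=Y'-\vartheta$,

$$T_2=u+\frac{\sum f_j^2(Z_j^2-1)}{\sqrt{2S}}+\frac{2\sum f_j^2(\vartheta_j-f_j)Z_j}{\sqrt{2S}}.\tag{8}$$

The law of the middle term does not depend on $\vartheta$ and tends to $N(0,1)$. The last term is centered with variance at most $2\rho s$. It is $o_P(1)$ along sequences with bounded $u$, and $o_P(u)$ along sequences with $u\to\infty$. Hence $P(T_2\le z)=\Phi(z-u)+o(1)$ uniformly in $\vartheta$.

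The worst-case error at threshold $z$ is therefore at most

$$\sup_{u\ge0}\frac u{u+a}\Phi(z-u)+o(1).$$

The supremum is attained, and it is below $\alpha$ because $A(z)<a$. So $\hat z\ge z$ eventually.

**Power.** Now let $\vartheta$ come from $g$, and let $\bar\vartheta$ be its vector of block averages. Then $f=(\bar\vartheta+\eta)^+$, where $\eta$ is block-constant Gaussian noise. We have

$$E\|\eta\|_4^4\le\frac{3M_0^2}{\varepsilon^2M}=o(\varepsilon^4),\qquad\|\vartheta-\bar\vartheta\|_4^4\le\frac{N^2}M\|g_r-g_{\lfloor r/8\rfloor}\|_4^4\to0.$$

Hence $S\to2a^2$ in probability. On the support of $f$, $\vartheta-f=\vartheta-\bar\vartheta-\eta$. Hölder's inequality and block constancy give

$$s\le S^{-1/2}\|\vartheta-\bar\vartheta-\eta\|_4^2=o_P(1),\qquad|\bar\xi-1|=\frac{|\sum f_j^3\eta_j|}S\le S^{-1/4}\|\eta\|_4=o_P(\varepsilon).$$

So the first check passes with probability tending to one, $T_2\Rightarrow N(0,1)$ by (8), and $\omega=o_P(1)$ by (7). The power is at least $\Phi(z)-o(1)$ for every $z<z(a)$. With B.1, this proves (b).

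### B.3 FROM POWER TO RESOLUTION

Fix $\delta>0$ and write $A_\beta=A(z_{1-\beta})>0$. At depth $r$,

$$N\|g^+\|_4^2/\sqrt{2M}=A_\beta\,2^{(r_N-r)/2}.$$

For $r=\lfloor r_N-\delta\rfloor$, this lies in a compact subset of $(A_\beta,\infty)$. Applying (b) along subsequences shows that the power eventually exceeds $1-\beta$.

For $r\ge r_N+\delta$, increase $N$ until $r=r_N+\delta$. This cannot reduce attainable power, and (a) shows that the power is eventually below $1-\beta$. This proves Theorem 2. □

### B.4 PROOF OF PROPOSITION 1

Condition on the levels and put $h=\|\theta^+\|_\infty$. The map $p\mapsto\bar\Phi(z_{1-p}-h)$ has derivative $e^{hz_{1-p}-h^2/2}$, so it is increasing and concave. A union bound and Jensen's inequality bound the power by $M\bar\Phi(z-h)$, where $z=z_{1-\alpha/M}\le\sqrt{2\log(M/\alpha)}$.

The normal hazard is increasing and is at most $1+z$ at $z\ge0$. Hence $\bar\Phi(z-h)\le\bar\Phi(z)e^{h(1+z)}$, which is the stated bound. Finally, $h^2\le N\|g\|_\infty^2/M$, so power $1-\beta>\alpha$ forces $M/\log M=O(N)$. □

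## C POWER STAIRCASE PROOF

### C.1 MOMENT BOUNDS

Write $m_l(G)$ for the $l$-th moment. We use two classical facts.

- The integrals of finitely many integrable functions under a probability law can be matched by a finitely supported law (Richter, 1957).
- If $c_0=1$ and $(c_{i+j})_{0\le i,j\le k}$ is positive definite, then $c_0,\dots,c_{2k+1}$ are the moments of a finitely supported law, whatever the value of $c_{2k+1}$ (Curto & Fialkow, 1991).

**Lemma C.1.** For each $k\ge0$, there are compactly supported laws $G'$ that match $G$ through order $2k+1$ and have $G'(-\infty,0]$ arbitrarily close to $U_k$. If $G$ is supported on at most $k$ points, then $U_k=\nu(0)$. In general, $U_k\downarrow\nu(0)$.

**Proof.** For $k=0$, mix a point mass at zero with a small distant atom that fixes the mean.

Suppose $G$ is supported on at most $k$ points. Let $p$ be monic of degree $k$, with exactly these points as its zeros. Any law feasible for $U_k$ has $\int p^2\,dG'\le0$, so it is supported on these points. The lower moments then force $G'=G$.

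Otherwise the matrix $(m_{i+j}(G))_{i,j\le k}$ is positive definite. Choose a feasible, nearly optimal, finitely supported $G_1$, and put

$$c_l=\{m_l(G)-(1-\epsilon)m_l(G_1)\}/\epsilon,\qquad l\le2k+1.$$

Then $c_l=m_l(G)$ for $l<2k$, and $c_{2k}\ge m_{2k}(G)$. So the $c_l$ are the moments of a finitely supported $G_2$. Take $G'=(1-\epsilon)G_1+\epsilon G_2$ with $\epsilon$ small.

Finally, $U_k$ is nonincreasing and at least $\nu(0)$. Near-maximizers converge weakly to $G$ as $k\to\infty$, because $G$ is determined by its moments. Since $(-\infty,0]$ is closed, $\lim U_k\le\nu(0)$. □

This also proves $\Pi^{(k)}\uparrow\Pi(0)$.

### C.2 CONVERSE

Let $Q_G$ be the joint law when the $\gamma_j$ are i.i.d. from $G$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\gamma\in\mathcal P_M(G)$ with probability tending to one. It therefore suffices to bound power under $Q_G$. The posterior of $\gamma_j$ is proportional to

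$$e^{\sqrt\lambda X_jx-\lambda x^2/2}\,G(dx).\tag{9}$$

**Regime (a).** Here $\sqrt\lambda\max|X_j|\to0$ in probability, so all posterior invalidity probabilities tend uniformly to $\nu(0)$. The power is thus at most $(1-\nu(0))Q_G(J\ge1)+o(1)$.

Take $G'$ from Lemma C.1. The same posterior argument and Lemma A.1 give

$$Q_{G'}(J\ge1)\le\alpha/G'(-\infty,0]+o(1).$$

It remains to compare the two laws of $X$. Translate $G$ and $G'$ by their common mean. The one-coordinate density under $G$, divided by the standard normal density, is $\sum_l\lambda^{l/2}m_l(G)\mathrm{He}_l/l!$. By Jensen's inequality it is at least $e^{-\lambda m_2(G)/2}$. The one-coordinate $\chi^2$ divergence is therefore at most

$$e^{\lambda m_2(G)/2}\sum_{l\ge2k+2}\frac{\lambda^l(m_l(G)-m_l(G'))^2}{l!}=O(\lambda^{2k+2})=o(1/M).$$

So the total variation distance between the two laws of $X$ tends to zero. Letting $G'(-\infty,0]\to U_k$ gives $\limsup\Pi_M\le\Pi^{(k)}$.

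**Regime (b).** With probability tending to one, $\max X_j\le\sqrt{2\log M}+D\sqrt\lambda$. The function $\nu$ is continuous and nonincreasing on $\mathbb R$. By (9), all posterior invalidity probabilities are then at least $\nu(t)-o(1)$. The power is at most $(1-\nu(t))Q_G(J\ge1)+o(1)$, and Lemma A.1 gives $\limsup\Pi_M\le\Pi(t)$.

### C.3 ACHIEVABILITY

Use the label-free certifier.

**Validity.** Chebyshev's inequality and a union bound give $P_\vartheta(\vartheta\notin\mathcal C)\le\delta$. If $e(\vartheta)=0$, there is no error. Otherwise, when $\vartheta\in\mathcal C$, the deployment probability is at most $(\alpha-\delta)/e(\vartheta)$. The winner is invalid with probability $e(\vartheta)$, so the total error is at most $\alpha$.

**The confidence set determines $2k$ moments.** Suppose $k\ge1$, $\lambda\le1$, and $M\lambda^{2k}\to\infty$. For any $\vartheta=\sqrt\lambda\gamma'$, let $m_l(\gamma')$ be the empirical moments and put $s=m_{2k}(\gamma')$.

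The function $x\mapsto\mathrm{Var}\,\mathrm{He}_l(x+Z)$ is a polynomial of degree $2l-2$. For $l\le2k$, therefore,

$$v_l(\vartheta)\le C_k\Big(M+\sum\vartheta_j^{4k-2}\Big)\le C_k\big(M+(M\lambda^ks)^{2-1/k}\big).$$

It follows that, uniformly in $\gamma'$,

$$\frac{\sqrt{v_l(\vartheta)}}{M\lambda^{l/2}}\le C_k'\big\{(M\lambda^{2k})^{-1/2}+(M\lambda^k)^{-1/(2k)}\big\}(1+s)=o(1)(1+s).\tag{10}$$

Let $\hat m_l=\sum_j\mathrm{He}_l(X_j)/(M\lambda^{l/2})$. By (10), $\hat m_l\to m_l(G)$ in probability, uniformly over $\mathcal P_M(G)$. Every member of $\mathcal C$ satisfies $|m_l(\gamma')-\hat m_l|\le o(1)(1+s)$. Taking $l=2k$ first bounds $s$. Then all moments through order $2k$ converge to those of $G$, uniformly over $\mathcal C$ and in probability.

**Regime (a).** If $\vartheta_i\le\vartheta_j$, swapping these two means can only increase the chance that $i$ wins. So $i$ wins no more often than $j$, and $e(\vartheta)$ is at most the fraction of invalid coordinates.

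Let $k\ge1$. Laws whose moments through order $2k$ converge to those of $G$ form a tight sequence. By uniform integrability and Fatou's lemma, each weak limit is feasible for $U_k$. Since $(-\infty,0]$ is closed, $\hat e\le U_k+o_P(1)$. For $k=0$ this bound is trivial. Also $e(\theta)\le\nu(0)+o(1)$. The power is thus at least

$$(1-\nu(0))\min\{1,(\alpha-\delta)/U_k\}-o(1).$$

Let $\delta\downarrow0$.

**Regime (b).** Now the moment argument applies for every $k$. The empirical laws of all members of $\mathcal C$ therefore converge weakly to $G$, uniformly and in probability. It suffices to show that $\limsup e(\sqrt\lambda\gamma')\le\nu(t)$ along any deterministic sequence whose empirical laws converge weakly to $G$.

Clipping $\gamma'$ to $[-D,D]$ raises invalid means and lowers valid ones, so it can only increase $e$. Assume this has been done. With $b=z_{1-1/M}\sim\sqrt{2\log M}$, Mills' ratio gives

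$$M\bar\Phi(b+y/b-\sqrt\lambda x)\to e^{-y+tx}$$

for each fixed $y$, uniformly in $|x|\le D$.

Pass to a subsequence on which $M^{-1}\sum e^{t\gamma_j'}$, summed over invalid and valid coordinates respectively, tends to $c_0$ and $c_1$. The two group maxima are independent. After centering by $b$ and multiplying by $b$, their distribution functions tend to $\exp(-c_0e^{-y})$ and $\exp(-c_1e^{-y})$. Hence $e\to c_0/(c_0+c_1)$.

Weak convergence gives $c_0+c_1=\int e^{tx}dG$ and $c_0\le\int_{(-\infty,0]}e^{tx}dG$, which proves the claim. Thus $\hat e\le\nu(t)+o_P(1)$ and $e(\theta)\le\nu(t)+o(1)$. Conclude as in regime (a). This proves Theorem 3. □

### C.4 PROOF OF COROLLARY 1

Let $\lambda_M^\star=\inf\{\lambda:\Pi_M(\lambda)\ge1-\beta\}$.

In the first case, Theorem 3(a) and monotonicity in $\lambda$ exclude subsequences on which $M(\lambda^\star_M)^{2k}$ tends to zero or infinity. So $\lambda_M^\star\asymp M^{-1/(2k)}$.

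In the second case, $\nu(0)>0$ and $\Pi(t)$ increases strictly and continuously to one. So $\lambda^\star_M\sim t_*^2/(2\log M)$, where $\Pi(t_*)=1-\beta$.

Solving $N=M\lambda_M^\star$ for $r=\log_2M$ gives both formulas.

Finally, let $G$ be the $k$-point Gauss quadrature of $\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$. Its atoms lie in $(0,1)$, and it matches that law through order $2k-1$. Hence $U_{k-1}\ge1/2$, while $U_k=0$ by Lemma C.1. Therefore

$$\Pi^{(k-1)}\le2\alpha<1-\beta<1=\Pi^{(k)}.\qquad\square$$
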